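\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,enumerate}
\usepackage{hyperref}
\biboptions{authoryear}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\K{\mathcal{K}}
\def\Ki{\mathcal{K}_\infty}
\def\KL{\mathcal{KL}}
\def\eps{\varepsilon}
\def\mer{\hfill$\circ$}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{claim}{Claim}
\newdefinition{defin}[teo]{Definition}
\newdefinition{as}{Assumption}
\newdefinition{rem}{Remark}
\newproof{proof}{\textbf{Proof}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{Osgood's Condition is Sharp for Strong ISS to Imply Strong iISS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Input-to-state stability (ISS) is known to imply integral ISS (iISS) under Lipschitz conditions on the flow map. We determine which concave moduli of continuity can replace the Lipschitz one. Consider families of time-varying impulsive systems whose maps are continuous uniformly in time and over the family, with stability understood in the strong sense. A modulus for the flow maps guarantees the implication for all such families if and only if it satisfies Osgood's condition. The threshold is the same for time-invariant systems without jumps in dimension $n\ge3$: every non-Osgood modulus admits a system with unique forward solutions that is exponentially ISS with linear gain and is not iISS. For $n\le2$, by contrast, every continuous time-invariant ISS system without jumps is iISS. For time-invariant systems without jumps we also find the exact moduli and dimensions for which the converse ISS-Lyapunov theorem, the asymptotic gain characterization of ISS, and the boundedness of reachability sets of forward complete systems are valid.
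\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A disturbance can be measured by its amplitude or by its energy. Input-to-state stability (ISS) bounds the state in terms of the former \citep{sontag89}, and integral ISS (iISS) in terms of the latter \citep{sontag98}. For $\dot x=f(x,u)$ with $f$ locally Lipschitz, ISS implies iISS \citep{sontag98}. Three other basic results were proved in that setting. ISS systems have smooth ISS-Lyapunov functions \citep{sw95}. ISS is equivalent to stability together with an asymptotic gain \citep{sw96}. Forward complete systems have bounded reachability sets \citep{lsw96}.

The implication from ISS to iISS has since been carried well beyond its original setting. \citet{hm19} proved it for time-varying and switched systems by comparing trajectories. \citet{hm20a} proved it for families of time-varying impulsive systems when stability is strong, meaning that the transient decays with the number of jumps as well as with time. These arguments go through a characterization of iISS due to \citet{asw00}, which has been extended to time-varying systems by \citet{hm18} and to infinite dimensions by \citet{mrh22}. Recently, \citet{aps26} proved the implication for linear systems with unbounded input operators, and \citet{bm26} obtained a converse ISS-Lyapunov theorem for abstract systems whose trajectories satisfy a Lipschitz condition.

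Our starting point is an asymmetry in \citet{hm20a}: the jump maps may have any modulus of continuity, whereas the flow maps must be Lipschitz in the state. One may ask whether the latter requirement comes only from the use of Gronwall's inequality. Non-Lipschitz flows are common, for instance in finite-time stability \citep{bb00}, and under a convexity hypothesis on the sets of velocities, continuity is enough for time-invariant systems \citep{ct09,nkg17}. \citet{ct09} also give hybrid systems for which characterizations of ISS fail without that hypothesis. To our knowledge, however, it was not known whether ISS implies iISS for $\dot x=f(x,u)$ with $f$ merely continuous.

We show that it does not, and we locate the threshold. Let $\omega$ be a concave modulus of continuity for the dependence of the flow maps on the state $x\in\R^n$. It is called Osgood if $\int_0^1ds/\omega(s)=\infty$ \citep{osgood}. Under the continuity requirements of Assumption~\ref{as:basic}, Theorems~\ref{thm:main} and~\ref{thm:char} give the following classification. The last column is necessary and sufficient for the implication to hold for \emph{all} members of the class that have modulus $\omega$ and dimension $n$.

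\begin{center}
\begin{tabular}{lll}
\hline
Implication & Class & Condition\\
\hline
strong ISS $\Rightarrow$ strong iISS & impulsive families & Osgood\\
strong 0-GUAS and UBEBS $\Rightarrow$ strong iISS & impulsive families & Osgood\\
ISS $\Rightarrow$ iISS & $\dot x=f(x,u)$ & Osgood or $n\le2$\\
forward completeness $\Rightarrow$ bounded reachability sets & $\dot x=f(x,u)$ & Osgood or $n\le2$\\
ISS $\Rightarrow$ smooth ISS-Lyapunov function & $\dot x=f(x,u)$ & Osgood or $n=1$\\
stability and asymptotic gain $\Rightarrow$ ISS & $\dot x=f(x,u)$ & Osgood or $n=1$\\
\hline
\end{tabular}
\end{center}

In particular, all six implications fail in $\R^3$ for every H\"older exponent less than one. Assuming uniqueness of solutions does not help, because all our counterexamples have unique forward solutions for every input.

The proofs build on several earlier ideas. Truncating the input and passing through a bounded-energy estimate is the strategy of \citet{hm19,hm20a}. We reorganize it around two conditions on approximate solutions, so that it also applies when trajectories cannot be compared. The time-invariant counterexamples develop the mechanism by which \citet{plis} showed that the relaxation theorem fails for continuous differential inclusions. Relaxation under uniqueness-type conditions goes back to \citet{pianigiani}, and our Lemma~\ref{lem:infinite} adapts the infinite-horizon theorem of \citet{isw03}. An Osgood-type condition has also been used as a sufficient hypothesis in the study of detectability \citep{sm23}. The main new ingredients are the counterexample of Proposition~\ref{prop:R3} and the exact relaxation theorem for continuous planar systems, Theorem~\ref{thm:plane}.

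Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} treats the implication from ISS to iISS, and Section~\ref{sec:char} the other three classical results. The longer auxiliary proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $B_r$ is the closed ball of radius $r$ about the origin, in the space indicated by the context. The convex hull is denoted by $\co$. The classes $\K$, $\Ki$ and $\KL$ have their usual meaning, and $\KL$ functions are taken to be continuous. We set $r^+=\max\{r,0\}$ and $\sigma(r)=\min\{r^+,1\}$.

\section{Systems, Stability and Regularity}
\label{sec:setting}

\subsection{Impulsive systems and families}

We consider families, indexed by $\lambda$ in an arbitrary nonempty set, of systems
\begin{equation}
\label{eq:imp}
\begin{aligned}
\dot x(t)&=f_\lambda(t,x(t),u(t)), && t\notin\gamma_\lambda,\\
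x(t)&=x(t^-)+g_\lambda(t,x(t^-),u(t)), && t\in\gamma_\lambda,
\end{aligned}
\end{equation}
with $t\ge0$, $x(t)\in\R^n$ and $u(t)\in\R^m$. The set of impulse times $\gamma_\lambda\subset(0,\infty)$ has finitely many points in each bounded interval and may be empty. Inputs are Lebesgue measurable and locally essentially bounded. We drop $\lambda$ when no confusion can arise. The following is assumed throughout.

\begin{as}
\label{as:basic}
Each $f_\lambda$ is measurable in $t$, and $f_\lambda(t,0,0)=g_\lambda(t,0,0)=0$. For every $R>0$ there is $\kappa_R\in\Ki$ such that, for $h\in\{f_\lambda,g_\lambda\}$,
\[
|h(t,\xi,\mu)-h(t,\xi',\mu')|\le\kappa_R(|\xi-\xi'|+|\mu-\mu'|)
\]
for all $\lambda$, all $t\ge0$, and all $\xi,\xi',\mu,\mu'$ of norm at most $R$.
\end{as}

An \emph{arc} on $[s,t]$ is a right-continuous function that is continuous outside $\gamma$ and absolutely continuous between consecutive points of $\{s,t\}\cup\gamma$. A \emph{solution} on $[s,t]$ is an arc that satisfies the first line of (\ref{eq:imp}) almost everywhere and the second at each point of $\gamma\cap(s,t]$. Solutions on half-open intervals and maximal solutions are defined as usual. Solutions exist locally by Carath\'eodory's theorem, but need not be unique. A system has \emph{unique forward solutions} if every initial time, initial state and input determine a single maximal solution.

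By a \emph{time-invariant system} we always mean a single system without jumps,
\begin{equation}
\label{eq:ode}
\dot x=f(x,u).
\end{equation}
For (\ref{eq:ode}), Assumption~\ref{as:basic} says only that $f$ is continuous and $f(0,0)=0$.

\subsection{Stability properties}

Put $\ell(s,t)=t-s+\#(\gamma\cap(s,t])$. Let $\|u_{(s,t]}\|_\infty$ be the larger of the essential supremum of $|u|$ on $(s,t]$ and its maximum on $\gamma\cap(s,t]$. For $\chi\in\Ki$, the $\chi$-\emph{energy} of $u$ on $(s,t]$ is
\[
\|u_{(s,t]}\|_\chi=\int_s^t\chi(|u(\tau)|)\,d\tau+\sum_{\tau\in\gamma\cap(s,t]}\chi(|u(\tau)|).
\]

\begin{defin}
\label{def:stab}
In each item below, the estimate must hold for every system of the family and every solution on every interval $[s,t]$, with fixed $\beta\in\KL$, $\alpha,\rho,\chi\in\Ki$ and $c\ge0$. The family is
\begin{enumerate}[a)]
\item \emph{strongly 0-GUAS} (globally uniformly asymptotically stable under zero input) if $|x(t)|\le\beta(|x(s)|,\ell(s,t))$ whenever $u\equiv0$;
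\item \emph{strongly ISS} if $|x(t)|\le\beta(|x(s)|,\ell(s,t))+\rho(\|u_{(s,t]}\|_\infty)$;
\item \emph{strongly iISS} if $\alpha(|x(t)|)\le\beta(|x(s)|,\ell(s,t))+\|u_{(s,t]}\|_\chi$;
\item \emph{UBEBS} (uniformly bounded-energy bounded-state) if $\alpha(|x(t)|)\le|x(s)|+\|u_{(s,t]}\|_\chi+c$.
\end{enumerate}
\end{defin}

These are the properties of \citet{hm20a}, where the integral and the sum have separate gains; replacing both gains by their maximum gives the same notions. Without jumps $\ell(s,t)=t-s$, the properties are the usual ones, and we omit the word ``strongly''.

\subsection{Moduli of continuity}

A \emph{modulus} is a concave function $\omega\in\K$. It is subadditive and locally Lipschitz on $(0,\infty)$, and $\omega(s)/s$ is nonincreasing. Moduli that behave like $s$ or $s\ln(1/s)$ near zero are Osgood. Those that behave like $s\ln^2(1/s)$, or like $s^\theta$ with $0<\theta<1$, are not.

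\begin{defin}
\label{def:reg}
A family is \emph{$\omega$-regular} if for every $R>0$ there is $L_R\ge0$ such that
\[
|f_\lambda(t,\xi,\mu)-f_\lambda(t,\xi',\mu)|\le L_R\,\omega(|\xi-\xi'|)
\]
for all $\lambda$, all $t\ge0$, and all $\xi,\xi',\mu$ of norm at most $R$.
\end{defin}

Nothing beyond Assumption~\ref{as:basic} is required of the jump maps or of the dependence on the input. The hypotheses of the main theorem of \citet{hm20a} imply Assumption~\ref{as:basic} and $\omega$-regularity with $\omega(s)=s$.

\section{When ISS implies iISS}
\label{sec:main}

\subsection{Statement}

\begin{teo}
\label{thm:main}
Fix a modulus $\omega$ and dimensions $n,m\ge1$.
\begin{enumerate}[a)]
\item The following are equivalent:
\begin{enumerate}[i)]
\item $\omega$ is Osgood;
\item every strongly ISS $\omega$-regular family is strongly iISS;
\item every strongly 0-GUAS and UBEBS $\omega$-regular family is strongly iISS.
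\end{enumerate}
\item Every ISS $\omega$-regular time-invariant system (\ref{eq:ode}) is iISS if and only if $\omega$ is Osgood or $n\le2$. If $n\le2$, then ISS implies iISS for every continuous $f$.
\end{enumerate}
Whenever one of these implications fails, it fails for a single system without jumps that has unique forward solutions.
\end{teo}

The proof is completed in Section~\ref{sec:proof-main}.

\subsection{Preliminary results}

We first reduce the problem to estimates for approximate solutions over bounded horizons. An arc $z$ on $[s,t]$ is a \emph{$(b,\delta)$-arc}, with input $v$, if $|v(\tau)|\le b$ for all $\tau$ and
\[
\int_s^t|\dot z-f(\tau,z,v)|\,d\tau+\sum_{\tau\in\gamma\cap(s,t]}\big|z(\tau)-z(\tau^-)-g(\tau,z(\tau^-),v(\tau))\big|\le\delta .
\]
An arc has \emph{size} $(R,T)$ if it takes values in $B_R$ and $\ell(s,t)\le T$. Consider the following conditions, in which arcs of all systems of the family and on all intervals $[s,t]$ are allowed.
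\begin{itemize}
\item[(P0)] There is $\beta\in\KL$ such that for all $R,T,\eps>0$ there is $\delta>0$ for which every $(0,\delta)$-arc of size $(R,T)$ satisfies $|z(t)|\le\beta(|z(s)|,\ell(s,t))+\eps$.
\item[(P1)] For every $r>0$ there is $M>0$ such that for all $R,T>0$ there is $\delta>0$ for which every $(r,\delta)$-arc of size $(R,T)$ with $|z(s)|\le r$ satisfies $|z(t)|\le M$.
\end{itemize}

The next result uses no regularity beyond Assumption~\ref{as:basic}. It is proved in Section~\ref{sec:proof-crit}.

\begin{prop}
\label{prop:crit}
Let a family satisfy (P0).
\begin{enumerate}[a)]
\item If it is UBEBS, then it is strongly iISS.
\item If it satisfies (P1), then it is UBEBS.
\end{enumerate}
\end{prop}

For an Osgood modulus, (P0) and (P1) will follow from a comparison of trajectories.

\begin{lema}
\label{lem:comp}
Let a family be $\omega$-regular with $\omega$ Osgood. For all $b\ge0$ and $R,T,\eps>0$ there is $\delta>0$ with the following property. If $z$ is a $(b,\delta)$-arc on $[s,t]$ of size $(R,T)$ with input $v$, then every maximal solution $x$ with input $v$ and $|x(s)-z(s)|\le\delta$ is defined on $[s,t]$ and satisfies $|x-z|\le\eps$ there.
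\end{lema}

\begin{proof}
Assume $\eps<1$, and let $\kappa$ and $L$ correspond to the radius $R+b+1$. The function $G(p)=\int_1^pdr/\omega(r)$ is an increasing bijection from $(0,\infty)$ onto $\R$. Hence $\Theta(p)=G^{-1}(G(p)+LT)\ge p$ tends to zero with $p$. Define
\[
p_0=\delta,\qquad p_{i+1}=\Theta(p_i+\delta)+\kappa(\Theta(p_i+\delta))+\delta ,
\]
and choose $\delta$ so that $p_{\lfloor T\rfloor+1}\le\eps$.

Let $s_0=s$, let $s_1<\dots<s_N$ be the impulse times in $(s,t]$, so that $N\le T$, and put $D=|x-z|$. Suppose $D(s_i)\le p_i$. Before the next impulse time, and while $D\le1$, we have $D(\tau)\le p_i+\delta+L\int_{s_i}^\tau\omega(D)$. The inequality of \citet{bihari} gives $D(\tau)\le\Theta(p_i+\delta)\le\eps<1$. So $x$ continues, with this bound, up to the next impulse time, or up to $t$ if $i=N$. If $i<N$, the jump equation gives $D(s_{i+1})\le p_{i+1}$. Induction on $i$ completes the proof.\qed
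\end{proof}

For the time-invariant system (\ref{eq:ode}), compactness can take the place of comparison. A locally absolutely continuous function $z$ is a \emph{$b$-relaxed solution} if $\dot z\in\co f(z,B_b)$ almost everywhere. We use three standard facts; see \citet[\S7]{filippov} for the first two and \citet[Ch.~8]{af90} for the third.
\begin{itemize}
\item[(F1)] A locally uniform limit of $b_j$-relaxed solutions with $b_j\to b$ is $b$-relaxed. A maximal $b$-relaxed solution whose interval of definition is bounded is unbounded.
\item[(F2)] If all maximal $b$-relaxed solutions are defined on $[0,\infty)$, then those starting in a bounded set are uniformly bounded on each bounded time interval.
\item[(F3)] Let $U$ be compact, let $h$ and $z$ be continuous, and let $p$ be measurable on $[s,t]$. If $p(\tau)\in h(z(\tau),U)$ a.e., then $p=h(z,v)$ a.e.\ for some measurable $v:[s,t]\to U$. If only $p(\tau)\in\co h(z(\tau),U)$ a.e., then $\int_s^tp=\int_s^th(z,v)$ for some such $v$.
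\end{itemize}

\begin{lema}
\label{lem:limit}
Let $z_j$ be $(b,\delta_j)$-arcs of (\ref{eq:ode}) on $[0,t_j]$, all of size $(R,T)$, with $\delta_j\to0$. There are $t^*\le T$ and a $b$-relaxed solution $z$ on $[0,t^*]$ such that, along a subsequence, $t_j\to t^*$, $z_j(0)\to z(0)$ and $z_j(t_j)\to z(t^*)$.
\end{lema}

\begin{proof}
Let $v_j$ be the input of $z_j$. The functions $y_j(\tau)=z_j(0)+\int_0^{\min\{\tau,t_j\}}f(z_j,v_j)$ are uniformly bounded and equi-Lipschitz on $[0,T]$, and $|y_j-z_j|\le\delta_j$ on $[0,t_j]$. Along a subsequence, $t_j\to t^*$ and $y_j\to z$ uniformly. For $p\in\R^n$ and $0\le\tau<\tau'<t^*$ we obtain
\[
p\cdot(z(\tau')-z(\tau))\le\int_\tau^{\tau'}\max_{|\mu|\le b}p\cdot f(z(s),\mu)\,ds .
\]
The integrand is continuous, so $\dot z(\tau)\in\co f(z(\tau),B_b)$ wherever the derivative exists.\qed
\end{proof}

When $f$ is only continuous, a relaxed solution need not be a limit of solutions, even in the plane \citep{plis}. The following theorem, proved in Section~\ref{sec:proof-plane}, shows that in the plane its endpoint is nevertheless reached exactly, possibly at a different time.

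\begin{teo}
\label{thm:plane}
Let $n\le2$, let $f$ be continuous, let $z$ be a $b$-relaxed solution of (\ref{eq:ode}) on $[0,T]$, and let $\eps>0$. There are $T'\in[0,(1+\eps)T]$ and a solution $x$ of (\ref{eq:ode}) on $[0,T']$, with input taking values in $B_b$, such that $x(0)=z(0)$ and $x(T')=z(T)$.
\end{teo}

\subsection{Counterexamples}
\label{sec:counter}

In this subsection $m=1$ and $\omega$ is not Osgood, so that $\Phi(r)=\int_0^rds/\omega(s)$ is finite and tends to zero with $r$. Multiplying $\omega$ by a constant does not affect Definition~\ref{def:reg}, so we assume $\omega(1/2)=1$. Every counterexample in this paper extends to larger $n$ and $m$ by appending equations $\dot x_i=-x_i$ and ignoring the additional inputs.

\begin{prop}
\label{prop:scalar}
There is a scalar $\omega$-regular time-varying system without jumps that has unique forward solutions, is ISS and UBEBS, and is not iISS.
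\end{prop}

\begin{proof}
Let $\omega_t(d)=\min\{\omega(d),e^t\omega(e^{-t})d\}$. This function is Lipschitz in $d$, uniformly for bounded $t$, and equals $\omega(d)$ for $d\ge e^{-t}$. It is concave, increasing and zero at zero, so $|\omega_t(d)-\omega_t(d')|\le\omega(|d-d'|)$. Let $c(\xi)$ be equal to $\xi$ for $\xi\le1$, to $1$ on $[1,5]$, and to $\xi-4$ for $\xi\ge5$. With $K=4\Phi(1/2)$, consider
\[
\dot x=-c(x)+\sigma(2-|x-3|)\big[K\omega_t(\dist(x+t,\Z))+\sigma(|u|-1)\big].
\]
This system satisfies Assumption~\ref{as:basic}, is $\omega$-regular, and has unique solutions.

\emph{Stability.} Outside $(1,5)$ we have $\dot x=-c(x)$, and $|x|$ decays exponentially at rate at least $1/5$. Thus $|x(t)|\le\max\{e^{-(t-s)/5}|x(s)|,5\}$ for every input. This proves UBEBS, and also an ISS estimate with $\rho(r)=5r$ for inputs of norm greater than $1$.

Suppose now that $|u|\le1$ a.e. The points $1$ and $5$ can only be crossed downwards, so the times at which $x\in[1,5]$ form an interval. On it, $z=x+t$ obeys a locally Lipschitz equation for which every integer is an equilibrium. Hence $z$ increases by at most $1$, and the interval has length at most $5$. It follows that $|x(t)|\le5e\cdot e^{-(t-s)/5}|x(s)|$. The system is therefore ISS.

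\emph{Failure of iISS.} Let $x(k)=3$ for an integer $k\ge2$, so that $z(k)=k+3$. Apply $u=2$ until $z=k+3+e^{-k}$, then $u=0$ until $z=k+4-e^{-k}$, then $u=2$ until $z=k+4$, and then $u=0$ until time $k+1$. While $t\in[k,k+1]$ and $z\in[k+3,k+4]$ we have $x\in[2,4]$, and so
\[
\dot z=K\omega_t(\dist(z,\Z))+\sigma(|u|-1).
\]
The first and third phases last at most $e^{-k}$ each, and the second at most $2\Phi(1/2)/K=1/2$. Hence $z$ reaches $k+4$ before time $k+1$ and stays there, so $x(k+1)=3$. Starting from $x(2)=3$ and repeating the construction, an iISS estimate on $[k,2k]$ would give
\[
\alpha(3)\le\beta(3,k)+2\chi(2)\sum_{j\ge k}e^{-j},
\]
which is false for large $k$.\qed
\end{proof}

The time-invariant counterexamples are built from the block
\begin{equation}
\label{eq:block}
\dot x_1=-x_1+u,\qquad \dot x_2=-x_2\,[q(x_2)+A(x_1,u)],\qquad A(x_1,u):=|x_1|+(1-|u|)^+ .
\end{equation}
Fast switching between $u=1$ and $u=-1$ makes $A$ as small as desired, but no input makes it vanish on a set of positive measure.

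\begin{lema}
\label{lem:block}
Let $q:\R\to[0,\infty)$ be continuous with isolated zeros, and consider a solution of (\ref{eq:block}) on $[s,t]$.
\begin{enumerate}[a)]
\item Either $x_2\equiv0$, or $x_2$ never vanishes and $|x_2|$ is strictly decreasing.
\item If $x_2>0$, then $\displaystyle t-s\le\int_{x_2(t)}^{x_2(s)}\frac{d\eta}{\eta\,q(\eta)}$.
\item If $x_2(s)=y>0$ and $q(\eta)=\omega(y-\eta)$ on a left neighbourhood of $y$, then any two solutions with this initial state and the same input agree on a right neighbourhood of $s$.
\end{enumerate}
\end{lema}

\begin{proof}
a) Almost everywhere on $\{x_1=0\}$ we have $\dot x_1=0$, hence $u=0$ and $A=1$. So $A>0$ a.e., and the claim follows from $x_2(\tau)=x_2(s)\exp(-\int_s^\tau(q+A))$.

b) By a), $q(x_2)$ vanishes at only finitely many times. Between them $-\dot x_2/(x_2q(x_2))\ge1$, and we integrate.

c) Both solutions have the same $x_1$, and hence the same $A$. For each of them, $z=\ln(y/x_2)$ is positive after time $s$ and, near $s$, satisfies $\dot z=P(z)+A$ with $P(z)=\omega(y(1-e^{-z}))$. The function $P$ is increasing, and $G(z)=\int_0^zdr/P(r)$ is finite. After time $s$ we have $\frac{d}{d\tau}G(z)=1+A/P(z)$ a.e. For two solutions $z$ and $\tilde z$, the function $(G(z)-G(\tilde z))^2$ is therefore nonincreasing after $s$. It is continuous and vanishes at $s$, so it is zero.\qed
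\end{proof}

\begin{prop}
\label{prop:R3}
There is an $\omega$-regular time-invariant system in $\R^3$, with unique forward solutions, that has the following properties.
\begin{enumerate}[a)]
\item For some $C\ge1$, every solution satisfies $|x(t)|\le Ce^{-t}|x(0)|+2C\|u_{(0,t]}\|_\infty$.
\item For every $\chi\in\Ki$ and every $S>0$ there are a time $t<1$, a piecewise constant input and a solution such that $|x(0)|\le2$, $\|u_{(0,t]}\|_\chi\le\chi(1)+1$ and $|x(t)|\ge e^S$.
\end{enumerate}
In particular, the system is ISS but is neither UBEBS nor iISS.
\end{prop}

In this system $x_3$ can grow only while $x_2$ lies in an interval $J$. Inputs that are small compared with $x_3$ cannot keep $x_2$ in $J$ for longer than a fixed time. Larger inputs can, even if they act during an arbitrarily small fraction of the time.

\begin{proof}
\emph{Construction.} Choose $1/4\ge d_1>d_2>\cdots\to0$ with $\sum_k\Phi(d_k)<\infty$, and $\eps_k>0$ with $\omega(\eps_k)\le d_k/(2k)$. Put $\eta_k=1+d_k$ and
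\[
\Delta(\eta)=\inf_k\big(|\eta-\eta_k|+\eps_k\big),\qquad q=\omega\circ\Delta .
\]
The function $\Delta$ is $1$-Lipschitz, equals $1-\eta$ for $\eta\le1$, and vanishes only at $1$. Thus $|q(\eta)-q(\eta')|\le\omega(|\eta-\eta'|)$, and $q$ is positive and locally Lipschitz away from $1$. Moreover $q(\eta_k)\le d_k/(2k)$, and $q\ge1$ outside $J=[1/2,2]$. Since $\Delta$ is at least the distance to the set $\{\eta_k\}$,
\[
T_*:=\int_J\frac{d\eta}{\eta\,q(\eta)}\le2\Big[\Phi(1/2)+2\sum_k\Phi(d_k)+\Phi(1)\Big]<\infty .
\]
Let $\psi(\eta)=(1/2-|\eta-3/2|)^+$. Let $\vartheta:\R\to[-1,1]$ be Lipschitz, equal to $1$ on $[3/4,3/2]$, and equal to $-1$ outside $J$. The system is
\begin{equation}
\label{eq:R3}
\dot x=(1+|x_3|)F(x,u),\qquad
F(x,u)=\begin{pmatrix}
-x_1+u\\
-x_2[q(x_2)+A(x_1,u)]+\psi(x_2)\,\sigma(|u|-|x_3|-2)\\
\vartheta(x_2)\,x_3
\end{pmatrix}.
\end{equation}
It is $\omega$-regular. The change of time $\tau=\int_0^t(1+|x_3|)\ge t$ transforms its solutions into solutions of $x'=F(x,u)$, and conversely, without changing the supremum norm of the input.

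\emph{Uniqueness.} The right-hand side is locally Lipschitz where $x_2\ne1$, so it suffices to consider an initial state with $x_2=1$. For a short time $\dot x_3=(1+|x_3|)x_3$. Hence $x_3$ and the change of time are the same for any two solutions. Since $x_2'\le(x_2-1)^+$, Gronwall's inequality gives $x_2\le1$, and so $\psi(x_2)=0$. Lemma~\ref{lem:block}c) now applies.

\emph{Proof of a).} We work in the time $\tau$ and let $b$ be the supremum norm of the input. Call an interval \emph{quiet} if $|u|\le|x_3|+2$ a.e.\ on it. On a quiet interval $[s,\tau]$, the pair $(x_1,x_2)$ solves (\ref{eq:block}). By Lemma~\ref{lem:block}, $x_2$ then spends at most $T_*$ units of time in $J$. While $x_2\notin J$, both $|x_2|$ and $|x_3|$ decay at rate at least $1$. While $x_2\in J$, they grow at rate at most $1$. With $C=e^{2T_*}$ this gives
\begin{equation}
\label{eq:quiet}
|x_i(\tau)|\le Ce^{-(\tau-s)}|x_i(s)|,\qquad i=2,3.
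\end{equation}

We claim that $|x_i(\tau)|\le C(e^{-\tau}|x_i(0)|+b)$ for $i=1,2,3$, which implies a). The case $i=1$ is clear. If $|x_3(\tau)|>b$, take the smallest $s\ge0$ such that $|x_3|>b$ on $(s,\tau]$. Then $[s,\tau]$ is quiet, and either $s=0$ or $|x_3(s)|=b$, so (\ref{eq:quiet}) settles the case $i=3$. If $b\le2$, every interval is quiet, and (\ref{eq:quiet}) settles the case $i=2$. If $b>2$, we use instead that $|x_2|$ decays at rate at least $1$ whenever it exceeds $2$, so that $|x_2(\tau)|\le\max\{e^{-\tau}|x_2(0)|,b\}$.

\emph{Proof of b).} Put $U=e^S+3$, fix an integer $k\ge\chi(U)$, and let $p=\eta_kq(\eta_k)/d_k\in(0,1/k)$. Let $\bar u$ be a $1$-periodic piecewise constant function that takes each of the values $\pm1$ during a fraction $(1-p)/2$ of the period, and each of the values $\pm U$ during a fraction $p/2$. Consider $\bar x(\tau)=(0,\eta_k,e^\tau)$ on $[0,S]$. Since $A(0,\mu)=0$ for $|\mu|\ge1$ and $\psi(\eta_k)=d_k$,
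\[
\int_0^1F(\bar x(\tau),\bar u(s))\,ds=\big(0,\,-\eta_kq(\eta_k)+p\,d_k,\,e^\tau\big)=\bar x'(\tau).
\]
For $u_N(\tau)=\bar u(N\tau)$ it follows that $\int_0^\tau[F(\bar x,u_N)-\bar x']\to0$ uniformly on $[0,S]$ as $N\to\infty$. Because $\eta_k\neq1$, the map $F$ is Lipschitz in $x$ near the range of $\bar x$, uniformly for $|u|\le U$. By Gronwall's inequality, the solutions of $x'=F(x,u_N)$ with $x(0)=\bar x(0)$ converge to $\bar x$ uniformly on $[0,S]$. For large $N$ they satisfy $x_2\in[3/4,3/2]$, and hence $x_3(\tau)=e^\tau$.

In the original time, the value $x_3=e^S$ is reached at $t=\int_0^Sd\tau/(1+e^\tau)<1$. The energy spent is
\[
\int_0^S\frac{\chi(|u_N(\tau)|)}{1+e^\tau}\,d\tau\ \longrightarrow\ \big[(1-p)\chi(1)+p\chi(U)\big]\,t<\chi(1)+1 .
\]
Since $|\bar x(0)|\le2$, any large $N$ gives b). As $S$ is arbitrary, no $\chi$ is a UBEBS or iISS gain.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
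\label{sec:proof-main}

a) Let $\omega$ be Osgood. If the family is strongly 0-GUAS, Lemma~\ref{lem:comp} with $b=0$ gives (P0), and iii) follows from Proposition~\ref{prop:crit}a). If the family is strongly ISS, it is strongly 0-GUAS, and Lemma~\ref{lem:comp} with $b=r$ and $\eps=1$ gives (P1) with $M=\beta(r,0)+\rho(r)+1$. Then ii) follows from Proposition~\ref{prop:crit}. If $\omega$ is not Osgood, Proposition~\ref{prop:scalar} refutes both ii) and iii).

b) The Osgood case is contained in a), and Proposition~\ref{prop:R3} covers non-Osgood moduli with $n\ge3$. Let $n\le2$, let $f$ be continuous, and let (\ref{eq:ode}) be ISS with functions $\beta$ and $\rho$.

If (P0) failed for this $\beta$, Lemma~\ref{lem:limit} would give a $0$-relaxed solution with $|z(t^*)|\ge\beta(|z(0)|,t^*)+\eps$ for some $\eps>0$. This is impossible, because a $0$-relaxed solution is a solution with zero input.

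If (P1) failed for some $r$ and $M=\beta(r,0)+\rho(r)+1$, Lemma~\ref{lem:limit} would give an $r$-relaxed solution with $|z(0)|\le r$ and $|z(t^*)|\ge M$. By Theorem~\ref{thm:plane}, a solution with input bounded by $r$ would have the same endpoints, contradicting ISS.

Proposition~\ref{prop:crit} now shows that the system is iISS.\qed

\section{When the characterizations of ISS remain valid}
\label{sec:char}

\subsection{Definitions and statement}

This section concerns the time-invariant system (\ref{eq:ode}). It is \emph{forward complete} if every maximal solution, for every input, is defined on $[0,\infty)$. It has \emph{bounded reachability sets} if, in addition, for each $r$ the values $x(t)$ with $|x(0)|\le r$, $\|u\|_\infty\le r$ and $t\le r$ form a bounded set. It is \emph{0-stable} if for each $\eps>0$ there is $a>0$ such that all zero-input solutions starting in $B_a$ remain in $B_\eps$. It has an \emph{asymptotic gain} $\rho\in\Ki$ if it is forward complete and all maximal solutions with bounded input satisfy $\limsup_{t\to\infty}|x(t)|\le\rho(\|u\|_\infty)$.

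An \emph{ISS-Lyapunov function} is a positive definite, radially unbounded $C^1$ function $V$ such that, for some $\varphi\in\Ki$,
\begin{equation}
\label{eq:lyap}
\nabla V(\xi)\cdot f(\xi,\mu)<0\quad\text{whenever }\xi\ne0\text{ and }|\mu|\le\varphi(|\xi|).
\end{equation}
The existence of such a function implies ISS by the usual comparison argument \citep{sontag89,sw95}, which needs only continuity of $f$. In turn, ISS implies 0-stability and an asymptotic gain.

\begin{teo}
\label{thm:char}
Fix a modulus $\omega$ and dimensions $n,m\ge1$, and consider the class of $\omega$-regular time-invariant systems (\ref{eq:ode}).
\begin{enumerate}[a)]
\item Every ISS system of the class has an ISS-Lyapunov function if and only if $\omega$ is Osgood or $n=1$. In that case the function can be chosen of class $C^\infty$.
\item Every 0-stable system of the class with an asymptotic gain is ISS if and only if $\omega$ is Osgood or $n=1$.
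\item Every forward complete system of the class has bounded reachability sets if and only if $\omega$ is Osgood or $n\le2$.
\end{enumerate}
In the exceptional dimensions, continuity of $f$ suffices. Whenever one of these implications fails, it fails for a system with unique forward solutions.
\end{teo}

\subsection{Preliminary results}

The following two results are proved in Sections~\ref{sec:proof-infinite} and~\ref{sec:proof-conv}.

\begin{lema}
\label{lem:infinite}
Let (\ref{eq:ode}) be $\omega$-regular with $\omega$ Osgood, and let $z$ be a $b$-relaxed solution on $[0,T_z)$, where $T_z\le\infty$. There is a solution $x$ on $[0,T_z)$, with input taking values in $B_b$, such that $|x(t)-z(t)|\to0$ as $t\to T_z$.
\end{lema}

\begin{prop}
\label{prop:conv}
Let (\ref{eq:ode}) be 0-stable and have an asymptotic gain. If $n=1$, or if the system is $\omega$-regular with $\omega$ Osgood, then it has an ISS-Lyapunov function of class $C^\infty$.
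\end{prop}

\subsection{Proof of Theorem~\ref{thm:char}}

\emph{Sufficiency.} Proposition~\ref{prop:conv} covers a) and b). For c), by (F2) it is enough to show that maximal relaxed solutions are defined on $[0,\infty)$. Otherwise, by (F1), there is a $b$-relaxed solution $z$ with $|z(t_k)|\to\infty$ along some sequence $0=t_0<t_1<\cdots\to T_z<\infty$. If $\omega$ is Osgood, Lemma~\ref{lem:infinite} gives a solution that is unbounded on $[0,T_z)$. If $n\le2$, apply Theorem~\ref{thm:plane} with $\eps=1$ on each $[t_k,t_{k+1}]$ and concatenate. The resulting solution passes through all the points $z(t_k)$ within time $2T_z$. In both cases the input is bounded, which contradicts forward completeness.

\emph{Necessity.} Let $\omega$ be non-Osgood, and normalize it as in Section~\ref{sec:counter}. Let $\langle\eta\rangle\in[0,1)$ be the fractional part of $|\eta|+1/2$, and define
\[
q_1(\eta)=\min\{\omega(\langle\eta\rangle),\omega(1-\langle\eta\rangle)\},\qquad
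q_2(\eta)=\min\{\omega(\langle\eta\rangle),1-\langle\eta\rangle\}.
\]
These functions are even and continuous, vanish exactly on $\Z+1/2$, and are locally Lipschitz elsewhere. With either of them, (\ref{eq:block}) is an $\omega$-regular planar system. It has unique forward solutions. For $q_1$ this follows from Lemma~\ref{lem:block}c) and symmetry. For $q_2$ it follows from Lemma~\ref{lem:block}a), since $q_2$ is Lipschitz on the side of each zero that faces the origin.

a) Take $q=q_1$. Since $q_1$ is bounded and $1/q_1$ is locally integrable, $\Psi(r)=\int_1^rd\eta/(\eta q_1(\eta))$ is an increasing bijection from $(0,\infty)$ onto $\R$. For $x_2(0)\neq0$, Lemma~\ref{lem:block}b) gives
\[
|x_2(t)|\le\Psi^{-1}\big(\Psi(|x_2(0)|)-t\big),
\]
which is a $\KL$ bound independent of the input. Hence the system is ISS. At $\xi=(0,k+1/2)$, $k\in\N$, we have $f(\xi,\pm1)=(\pm1,0)$. For $k$ so large that $\varphi(|\xi|)\ge1$, condition (\ref{eq:lyap}) would require $\partial V/\partial\xi_1$ to be both negative and positive at $\xi$. So no ISS-Lyapunov function exists.

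For the remaining two items we use the following observation.

\begin{claim}
\label{clm:linger}
Let $q$ be as in Lemma~\ref{lem:block}, with $1/q$ integrable on a right neighbourhood of each positive number.
\begin{enumerate}[i)]
\item Every solution of (\ref{eq:block}) on $[0,\infty)$ with $x_2(0)>0$ satisfies $x_2(t)\to0$.
\item Let $y>0$ be such that $q(\eta)\le y-\eta$ on $(0,y]$. For all $T,\eps>0$ there is an input with $|u|=1$ for which the solution from $(0,y)$ satisfies $y-\eps\le x_2\le y$ on $[0,T]$.
\end{enumerate}
\end{claim}

\textbf{Proof of Claim~\ref{clm:linger}:} If $x_2$ decreased to a positive limit, Lemma~\ref{lem:block}b) with $s$ large would bound $t-s$ independently of $t$. This proves i). For ii), let $u$ alternate between $1$ and $-1$ on intervals of length $h$. Then $W(t)=\int_0^tu\in[0,h]$ and $x_1(t)=W(t)-\int_0^te^{s-t}W(s)\,ds$, so $A=|x_1|\le h$. The function $D=y-x_2\ge0$ satisfies $\dot D\le y(D+h)$. Hence $D\le he^{yT}$ on $[0,T]$, and we take $h$ small.\mer

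b) Take $q=q_2$. The system is forward complete and 0-stable, because $|x_2|$ is nonincreasing. By Claim~\ref{clm:linger}i) and symmetry, it has the asymptotic gain $\rho(r)=r$. If it were ISS with functions $\beta$ and $\tilde\rho$, Claim~\ref{clm:linger}ii) would give $y\le\beta(y,T)+\tilde\rho(1)$ for all $T>0$ and all $y\in\N+1/2$. This is impossible.

c) Consider (\ref{eq:R3}) with $\psi=0$, and with $q(\eta)=1-\eta$ for $\eta\le1$ and $q(\eta)=\omega(\eta-1)$ for $\eta\ge1$. The system is $\omega$-regular. Forward solutions are unique, because the half-space $x_2\le1$ is forward invariant and the right-hand side is locally Lipschitz both on it and on its complement.

Take a solution with bounded input, and pass to the time $\tau$. The components $x_1$ and $x_2$ are bounded. Also, $x_2$ spends only a finite time in $J$: this is trivial if $\tau$ ranges over a bounded interval or $x_2(0)\le0$, and otherwise it follows from Claim~\ref{clm:linger}i). Hence $x_3$ is bounded, and the system is forward complete.

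On the other hand, start at $(0,1,1)$ and fix $S>0$. By Claim~\ref{clm:linger}ii), some input with $|u|=1$ keeps $x_2$ in $[3/4,1]$ for $\tau\le S$. Then $x_3$ reaches $e^S$ at a time $t<1$, so the reachability sets are not bounded.\qed

\begin{rem}
The planar system of item a) is ISS, and is thus iISS by Theorem~\ref{thm:main}b), although it has no ISS-Lyapunov function. The planar case of Theorem~\ref{thm:main} therefore cannot be obtained by the Lyapunov argument of \citet{sontag98}.\mer
\end{rem}

\section{Complementary proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:crit}}
\label{sec:proof-crit}

By Assumption~\ref{as:basic} there is $\nu\in\Ki$, with $\nu(r)\ge r$, such that $|h(t,\xi,\mu)|\le\nu(\max\{|\xi|,|\mu|\})$ for all the maps $h\in\{f_\lambda,g_\lambda\}$. Hence
\begin{equation}
\label{eq:large}
|h(t,\xi,\mu)-h(t,\xi,0)|\le K(R,c)\,\nu(|\mu|)\qquad\text{if }|\xi|\le R\text{ and }|\mu|\ge c>0,
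\end{equation}
where $K(R,c)=1+2\nu(R)/\nu(c)$. For $|\mu|\le c\le R$, the left-hand side is at most $\kappa_R(c)$. A solution of size $(R,T)$ is therefore a $(0,\delta)$-arc with $\delta=T\kappa_R(c)+K(R,c)\|u_{(s,t]}\|_\nu$. Choosing first $c$ and then the energy small, we obtain the following from (P0).
\begin{itemize}
\item[(Q)] For all $R,T,\eps>0$ there is $E_0>0$ such that every solution on $[s,t]$ of size $(R,T)$ with $\|u_{(s,t]}\|_\nu\le E_0$ satisfies $|x(t)|\le\beta(|x(s)|,\ell(s,t))+\eps$.
\end{itemize}
The function $\ell$ is additive, and $\ell(s,\cdot)$ is increasing and right-continuous with unit jumps. Thus, for $T_0>0$, every interval $[s,t]$ has a \emph{$T_0$-partition}: points $s=s_0<\dots<s_N\le t$ with $T_0\le\ell(s_{i-1},s_i)\le T_0+1$ and $\ell(s_N,t)<T_0$.

\begin{claim}
\label{clm:dwell}
For all $R,E,\eps>0$ there is $T(R,E,\eps)$ such that, if a solution satisfies $\eps\le|x|\le R$ on $[s,t]$ and $\|u_{(s,t]}\|_\nu\le E$, then $\ell(s,t)<T(R,E,\eps)$.
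\end{claim}

\textbf{Proof of Claim~\ref{clm:dwell}:} Choose $T_0>0$ with $\beta(R,T_0)<\eps/2$, take $E_0$ from (Q) for $(R,T_0+1,\eps/2)$, and fix an integer $N_0\ge E/E_0$. If $\ell(s,t)\ge N_0(T_0+1)$, the $T_0$-partition has $N\ge N_0$. Then some interval $(s_{i-1},s_i]$ carries $\nu$-energy at most $E_0$, and (Q) gives $|x(s_i)|<\eps$, a contradiction.\mer

a) Let $\chi$ be a UBEBS gain, enlarged so that $\chi\ge\nu$. Let $\bar\alpha(r)$ be the supremum of $|x(t)|$ over all solutions with $|x(s)|\le r$ and $\|u_{(s,t]}\|_\chi\le r$. This function is finite and nondecreasing.

Given $\eps>0$, choose $a\in(0,1]$ with $\beta(a,0)+a\le\eps$, and $T_0>0$ with $\beta(a,T_0)\le a/2$. Take $E_0\le a$ from (Q) for $(\bar\alpha(1),T_0+1,a/2)$. If $|x(s)|\le E_0$ and $\|u_{(s,t]}\|_\chi\le E_0$, then $x$ takes values in $B_{\bar\alpha(1)}$. Applying (Q) along a $T_0$-partition gives $|x(s_i)|\le a$ for all $i$, and then $|x(t)|\le\eps$. So $\bar\alpha(r)\to0$ as $r\to0$, and there is $\alpha\in\Ki$ with $\bar\alpha\le\alpha^{-1}$. All solutions then satisfy
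\begin{equation}
\label{eq:ugs}
\alpha(|x(t)|)\le\max\{|x(s)|,\|u_{(s,t]}\|_\chi\}.
\end{equation}

Let $\beta_0(r,\tau)$ be the supremum of $(\alpha(|x(t)|)-\|u_{(s,t]}\|_\chi)^+$ over all solutions with $|x(s)|\le r$ and $\ell(s,t)\ge\tau$. It is nondecreasing in $r$, nonincreasing in $\tau$, and at most $r$. By (\ref{eq:ugs}), only solutions with energy less than $r$ contribute, and these remain in $B_{\alpha^{-1}(r)}$. If $\tau\ge T(\alpha^{-1}(r),r,\eps)$, Claim~\ref{clm:dwell} shows that such a solution satisfies $|x(s')|<\eps$ for some $s'\in[s,t]$. Applying (\ref{eq:ugs}) from $s'$ gives $\beta_0(r,\tau)\le\eps$. Thus $\beta_0(r,\tau)\to0$ as $\tau\to\infty$. Consequently
\[
\tilde\beta(r,\tau)=re^{-\tau}+\int_1^2\!\!\int_0^1\beta_0\big(pr,(\tau-p')^+\big)\,dp'\,dp
\]
is a $\KL$ function that majorizes $\beta_0$. The family is strongly iISS with $\alpha$, $\tilde\beta$ and $\chi$.

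b) For each integer $k\ge1$, let $M_k\ge k$ be given by (P1) for $r=k$, and put
\[
R_k=M_k+1+\nu(M_k+1),\qquad T_k=T(R_k,k,1).
\]
Let $\delta_k$ be given by (P1) for $r=k$ and the size $(R_k,T_k+2)$. Choose $\chi\in\Ki$ such that $\chi\ge\nu$ and, for every $k$,
\begin{equation}
\label{eq:chi}
\chi(r)\ge\frac{k\,K(R_k,k)}{\delta_k}\,\nu(r)\qquad\text{for all }r\ge k.
\end{equation}
This is possible because only finitely many of these conditions concern any bounded set of values of $r$.

We claim that $|x(t)|<M_k+1$ whenever $|x(t_0)|\le k$ and $\|u_{(t_0,t]}\|_\chi\le k$. Suppose not. By right-continuity we may take $t$ to be the first time at which $|x|\ge M_k+1$. At the impulse times in $(t_0,t]$ we have $|u|\le\chi(|u|)\le k$. Hence $|x|\le R_k$ on $[t_0,t]$, even if a jump occurs at $t$.

Let $s^*=\sup\{\tau\in[t_0,t]:|x(\tau)|\le k\}$. Then $\ell(s^*,t)\le T_k$. This is trivial if $s^*=t$, and otherwise it follows from Claim~\ref{clm:dwell} on $[\tau,t]$ by letting $\tau\downarrow s^*$. Choose $s\in[t_0,s^*]$ with $|x(s)|\le k$ and $\ell(s,s^*)\le2$.

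Let $v=u$ where $|u|\le k$, and $v=0$ elsewhere. The two inputs agree at the impulse times in $(s,t]$. By (\ref{eq:large}) and (\ref{eq:chi}),
\[
\int_s^t|f(\tau,x,u)-f(\tau,x,v)|\,d\tau\le\frac{\delta_k}{k}\int_s^t\chi(|u|)\,d\tau\le\delta_k .
\]
So $x$ is a $(k,\delta_k)$-arc on $[s,t]$ of size $(R_k,T_k+2)$. Then (P1) gives $|x(t)|\le M_k$, a contradiction which proves the claim.

Finally, take $\alpha\in\Ki$ with $\alpha(M_k+1)\le k$ for all $k$. Applying the claim with $k=\lfloor|x(t_0)|+\|u_{(t_0,t]}\|_\chi\rfloor+1$ gives UBEBS with $c=1$.\qed

\subsection{Proof of Theorem~\ref{thm:plane}}
\label{sec:proof-plane}

Assume $\eps\le1$. Let $Z$ be the closed $1$-neighbourhood of $z([0,T])$, and let $C>0$ bound $|f|$ on $Z\times B_b$. Then $z$ is $C$-Lipschitz.

\emph{Step 1: two kinds of times.} Let $t\in(0,T)$ be such that $\dot z(t)$ exists and belongs to $\co f(z(t),B_b)$. Among the representations
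\[
\dot z(t)=\sum_{i=1}^kc_iw_i,\qquad w_i=f(z(t),\mu_i),\quad\mu_i\in B_b,\quad c_i>0,\quad\sum_ic_i\le1,
\]
choose one with $k\ge0$ minimal. The vectors $w_i$ are linearly independent. Indeed, suppose $\sum a_iw_i=0$ with $a\neq0$, where we may assume $\sum a_i\ge0$. Replacing $c$ by $c-\theta a$, with $\theta=\min\{c_i/a_i:a_i>0\}$, would give a shorter representation. Thus $k\le n\le2$.

Let $\Omega$ be the set of times at which $k=2$. For almost every $t\notin\Omega$ we have $\dot z(t)=cf(z(t),\mu)$ for some $c\in[0,1]$ and $\mu\in B_b$.

\emph{Step 2: exact connections at the times in $\Omega$.} Fix $t\in\Omega$, and put $c=(c_1,c_2)$ and $W=[w_1\ w_2]$. For small $h>0$, Peano's theorem gives functions $\phi_1,\phi_2:[0,2h]\to Z$ with
\[
\dot\phi_1=f(\phi_1,\mu_1),\quad\phi_1(0)=z(t),\qquad\quad
\dot\phi_2=-f(\phi_2,\mu_2),\quad\phi_2(0)=z(t+h).
\]
Both remain within distance $3Ch$ of $z(t)$, and $z(t+h)=z(t)+hWc+o(h)$. By continuity of $f$,
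\[
H(a):=\frac{\phi_1(ha_1)-\phi_2(ha_2)}{h}=W(a-c)+o(1)\qquad\text{as }h\to0,
\]
uniformly for $a\in[0,2]^2$.

Fix a closed disc centred at $c$ and contained in $\{a_1>0,\ a_2>0,\ a_1+a_2<1+\eps\}$. For all small $h$, the continuous map $a\mapsto a-W^{-1}H(a)=c+o(1)$ sends this disc into itself. Brouwer's theorem gives a point $a$ of the disc with $H(a)=0$. Follow $\phi_1$ for time $ha_1$, and then follow $\phi_2$ backwards for time $ha_2$. This is a solution of (\ref{eq:ode}) in $Z$, with input values $\mu_1$ and $\mu_2$, that joins $z(t)$ to $z(t+h)$ in time at most $(1+\eps)h$.

\emph{Step 3: covering.} The intervals $[t,t+h]\subset[0,T]$ of Step~2 form a Vitali cover of $\Omega$. Choose countably many disjoint ones, $I_j$, that cover $\Omega$ up to a null set. Let $\zeta$ coincide with $z$ outside $\bigcup_jI_j$. On each $I_j$, let $\zeta$ be the connecting solution, linearly reparametrized to $I_j$.

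On $I_j$, the function $\zeta$ is $2C$-Lipschitz and agrees with $z$ at the endpoints. Hence $\zeta$ is $2C$-Lipschitz on $[0,T]$, and it has the same endpoints as $z$. Since $\zeta-z$ is Lipschitz and vanishes outside $\bigcup_jI_j$, we have $\dot\zeta=\dot z$ a.e.\ on that set. By Step~1 and (F3), there are measurable functions $c:[0,T]\to[0,1+\eps]$ and $v:[0,T]\to B_b$ such that
\begin{equation}
\label{eq:zeta}
\dot\zeta(t)=c(t)f(\zeta(t),v(t))
\end{equation}
for almost all $t$.

\emph{Step 4: change of time.} Let $S(t)=\int_0^tc$ and $T'=S(T)\le(1+\eps)T$. By (\ref{eq:zeta}), $|\zeta(t')-\zeta(t)|\le C|S(t')-S(t)|$. Therefore $\zeta=x\circ S$ for a $C$-Lipschitz function $x$ on $[0,T']$, and $x$ joins $z(0)$ to $z(T)$.

Let $N$ be the set of times at which either (\ref{eq:zeta}) or the condition $\dot S(t)=c(t)>0$ fails. Since $S$ is Lipschitz and $\dot S=0$ a.e.\ on $N$, the set $S(N)$ is null. Almost every $\tau\in[0,T']$ is thus a point of differentiability of $x$ of the form $\tau=S(t)$ with $t\notin N$. At such a point the chain rule gives $\dot x(\tau)=f(x(\tau),v(t))\in f(x(\tau),B_b)$. By (F3), $x$ is a solution of (\ref{eq:ode}) with input taking values in $B_b$.\qed

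\subsection{Proof of Lemma~\ref{lem:infinite}}
\label{sec:proof-infinite}

Fix $[s,t]\subset[0,T_z)$ and $\eps>0$. We first find $\delta>0$ and an input $v:[s,t]\to B_b$ such that every solution with input $v$ and terminal condition $|x(t)-z(t)|\le\delta$ extends back to $s$ and satisfies $|x-z|\le\eps$ on $[s,t]$.

Let $R=b+1+\max_{[s,t]}|z|$. Let $\delta$ be given by Lemma~\ref{lem:comp} for the system $\dot x=-f(x,u)$ and the data $(b,R,t-s,\eps/2)$. Choose $0<\eta\le\min\{1,\eps/2\}$ with $(t-s)\kappa_R(\eta)\le\delta$. Apply (F3) to $\dot z$ on each interval of a fine partition of $[s,t]$. This gives an input $v$ such that $\tilde z(\tau)=z(s)+\int_s^\tau f(z,v)$ agrees with $z$ at the partition points and satisfies $|\tilde z-z|\le\eta$. Then $\tilde z$ is a $(b,\delta)$-arc with input $v$ and $\tilde z(t)=z(t)$. Lemma~\ref{lem:comp}, applied in reversed time, gives the required property.

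Now take $0=t_0<t_1<\cdots\to T_z$ and $\eps_0=1$. Given $\eps_k$, apply the above to $[t_k,t_{k+1}]$ and $\eps_k$. This defines $v$ on $[t_k,t_{k+1})$ and a number $\delta$, and we put $\eps_{k+1}=\min\{\delta,\eps_k/2\}$. Let $x_N$ be a solution with input $v$ and $x_N(t_N)=z(t_N)$. By backward induction it extends to $[0,t_N]$ and satisfies $|x_N-z|\le\eps_k$ on $[t_k,t_{k+1}]$ for all $k<N$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $[0,T_z)$. The limit is a solution with input $v$ that obeys the same bounds, and $\eps_k\to0$.\qed

\subsection{Proof of Proposition~\ref{prop:conv}}
\label{sec:proof-conv}

Let $\rho$ be the asymptotic gain. Suppose first that $n=1$, and fix $\mu$. The function $f(\cdot,\mu)$ has no zero with $|\xi|>\rho(|\mu|)$, since the corresponding constant solution would violate the gain. It therefore has constant sign on each of the two half-lines $|\xi|>\rho(|\mu|)$. It cannot point outwards on either, for the same reason. Thus $V(\xi)=\xi^2$ satisfies (\ref{eq:lyap}) with $\varphi(r)=\rho^{-1}(r/2)$.

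Now let $\omega$ be Osgood. By Lemma~\ref{lem:infinite} and (F1), every maximal $b$-relaxed solution is defined on $[0,\infty)$ and satisfies $\limsup_{t\to\infty}|z(t)|\le\rho(b)$. This has the following consequence.
\begin{itemize}
\item[(H)] For all $r,\eps>0$ and $b\ge0$ there is $T$ such that every maximal $b$-relaxed solution starting in $B_r$ meets $\{|\xi|<\rho(b)+\eps\}$ by time $T$.
\end{itemize}
Indeed, if (H) failed, then (F2), (F1) and the Arzel\`a--Ascoli theorem would give a $b$-relaxed solution that never meets this set.

Let $\bar\alpha(r)$ be the supremum of $|z(t)|$ over all $t\ge0$ and all $r$-relaxed solutions starting in $B_r$. By (H), the excursions of these solutions outside $B_{r+\rho(r)+1}$ have uniformly bounded duration. So $\bar\alpha(r)<\infty$ by (F2).

We next show that $\bar\alpha(r)\to0$ as $r\to0$. Given $\eps>0$, take $a\in(0,\eps)$ such that zero-input solutions starting in $B_a$ remain in $B_{\eps/2}$. Suppose that $\bar\alpha(1/j)>\eps$ for all $j$. For large $j$ there are then $(1/j)$-relaxed solutions $z_j$ on $[0,t_j]$ with
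\[
a=|z_j(0)|\le|z_j(t)|\le|z_j(t_j)|=\eps\qquad\text{for }t\in[0,t_j].
\]
By (F1), a subsequence converges to a zero-input solution that starts in $B_a$ and either reaches norm $\eps$ or remains in $\{|\xi|\ge a\}$ forever. The first alternative contradicts the choice of $a$, and the second contradicts the asymptotic gain. Hence $\bar\alpha\le\hat\alpha$ for some $\hat\alpha\in\Ki$.

As in \citet{sw95}, we now restrict the input by a stability margin. Define $\varphi\in\Ki$ by $\varphi(2\hat\alpha(r))=\min\{r,\rho^{-1}(r/4)\}$, and consider
\begin{equation}
\label{eq:incl}
\dot z\in\co f\big(z,B_{\varphi(|z|)}\big).
\end{equation}
Let $z$ be a maximal solution of (\ref{eq:incl}) with $|z(0)|\le r$, where $r>0$. While $|z|\le2\hat\alpha(r)$, it is $b$-relaxed with $b=\varphi(2\hat\alpha(r))\le r$, and so $|z|\le\hat\alpha(r)$. It is therefore defined, $b$-relaxed and bounded by $\hat\alpha(r)$ on $[0,\infty)$. By (H) with $\eps=r/4$, it meets $B_{r/2}$ within a time $T_r$ that depends only on $r$. Iterating gives
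\[
|z(t)|\le\hat\alpha(2^{-j}r)\qquad\text{for all }t\ge T_r+T_{r/2}+\dots+T_{r/2^{j-1}} .
\]
The origin is thus globally asymptotically stable for (\ref{eq:incl}), uniformly over all its solutions.

The right-hand side of (\ref{eq:incl}) is upper semicontinuous, with nonempty compact convex values. For such an inclusion with this stability property, \citet[Theorem~1.2]{cls98} provide a positive definite, radially unbounded $C^\infty$ function $V$ with $\nabla V(\xi)\cdot p<0$ for every $\xi\ne0$ and every admissible velocity $p$ at $\xi$. This implies (\ref{eq:lyap}).\qed

\section{Conclusions}
\label{sec:concl}

Under Assumption~\ref{as:basic}, a concave modulus for the flow maps guarantees that strong ISS implies strong iISS for all time-varying impulsive families exactly when it is Osgood. The different treatment of flows and jumps in \citet{hm20a} is therefore unavoidable. From dimension three on, the obstruction already occurs for time-invariant differential equations with unique forward solutions. For time-invariant differential equations in the plane, relaxation can change how long a trajectory takes but not where it can go. This explains why the passage from ISS to iISS and the boundedness of reachability sets survive there, while the Lyapunov and asymptotic gain characterizations do not.

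The necessity statements concern whole classes of systems, and an individual non-Osgood system may of course be both ISS and iISS. We have not treated the weak stability notions, in which jumps do not contribute to the decay and which are known to be nonrobust \citep{hm20b}. It would also be of interest to find the threshold in dimensions one and two for systems that have jumps but whose flow and jump maps are time-invariant.

\end{document}
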